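# Sharp Worst-Case Rates for a Non-Quasi-Newton Update

Claude

*Autonomous unpublished manuscript*

**Abstract**

Yuan and Byrd proved global convergence on convex functions for an update formula that uses function values and minimizes the Euclidean residual of the quasi-Newton equation. We determine its worst-case rate. Suppose that the Hessian lies between $(1-\delta)A$ and $(1+\delta)A$, where $\delta$ is bounded away from one and $I\preceq A\preceq\kappa I$, and that the initial matrix is $I$. With Wolfe line searches, the BFGS method reaches relative accuracy $\epsilon$ in $O(n\log 3\kappa+\log(1/\epsilon))$ iterations. For the Euclidean update we prove the same bound with an additional term $\delta^2\kappa\log(1/\epsilon)$. When $\delta^2\kappa$ is large, we show that this term is attained in two variables by suitably chosen Wolfe steps, for the usual line search constants. We also give a smooth example, with a fixed $\delta$ that is not small, on which every sufficiently accurate line search needs $\Omega(\kappa)$ iterations to halve the error from an open set of starting points. The BFGS method needs $O(\log\kappa)$.

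## 1. Introduction

We consider the problem

$$\min_{x\in R^n} f(x) \tag{1.1}$$

for a uniformly convex function $f$. A variable metric method takes steps $s_k=x_{k+1}-x_k=-\alpha_kB_k^{-1}g_k$, where $g_k=\nabla f(x_k)$ and $B_k$ is positive definite. The step-length $\alpha_k>0$ satisfies the Wolfe conditions

$$f(x_{k+1})\le f(x_k)+c_1g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge c_2g_k^Ts_k, \tag{1.2}$$

with $0<c_1<c_2<1$. We write $y_k=g_{k+1}-g_k$ and $\Delta_k=f(x_k)-\min f$.

The quasi-Newton equation $B_{k+1}s_k=y_k$ assigns the curvature $s_k^Ty_k$ to the last step. Function values provide the estimates

$$\rho_k=s_k^Ty_k+j\,\big[3s_k^T(g_k+g_{k+1})-6(f(x_{k+1})-f(x_k))\big]. \tag{1.3}$$

Here $j=1$ corresponds to cubic interpolation, and $j=1/3$ to the quadratic interpolation of Yuan (1991). We allow both values unless stated otherwise. Following Yuan and Byrd (1995), we truncate $\rho_k$ so that $t_k=\rho_k/s_k^Ty_k$ lies in $[\omega_1,\omega_2]$, where $0<\omega_1<1<\omega_2$. Their computations use $j=1$, $\omega_1=1/4$, $\omega_2=4$, $c_1=0.01$ and $c_2=0.9$. All our results cover these values.

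Yuan and Byrd impose $s_k^TB_{k+1}s_k=\rho_k$ and minimize a weighted norm $\|B_{k+1}s_k-y_k\|_W$ over a family of rank-two corrections. Their formula (2.27) can be written as

$$B_{k+1}=B_k-\frac{B_ks_ks_k^TB_k}{s_k^TB_ks_k}+\frac{z_kz_k^T}{\rho_k},\qquad z_k=y_k+(\rho_k-s_k^Ty_k)r_k, \tag{1.4}$$

where $r_k$ is the point of least $W$-norm in the affine hull of $y_k/s_k^Ty_k$ and $B_ks_k/s_k^TB_ks_k$. We call the case $W=I$, which is their formula (3.3), the *Euclidean update*. Their Theorem 3.1 proves its global convergence on convex functions when the iterates are bounded. For $W=B_k^{-1}$ one has $r_k=B_ks_k/s_k^TB_ks_k$, and their convergence theorem uses the further safeguard

$$(\rho_k-s_k^Ty_k)^2/\rho_k\le\omega_3s_k^TB_ks_k,\qquad \omega_3<1. \tag{1.5}$$

The choice $r_k=y_k/s_k^Ty_k$ gives updates of the type studied by Biggs (1971) and Yuan (1991), and $\rho_k=s_k^Ty_k$ gives the BFGS update.

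Explicit global rates are now known for the BFGS method. Jin, Jiang and Mokhtari (2024) obtained them under (1.2), and Jin and Mokhtari (2025) obtained rates that are invariant under linear changes of variables. We ask whether the convergence theorem for the Euclidean update can be improved in the same way. This update is not invariant, but it coincides with the BFGS update on quadratics, so one might expect the loss to be small on nearly quadratic functions. We therefore assume that

$$(1-\delta)A\preceq\nabla^2f(x)\preceq(1+\delta)A,\qquad I\preceq B_1\preceq A\preceq\kappa I, \tag{1.6}$$

for a fixed matrix $A$ and some $\delta<1$. We admit functions with a Lipschitz gradient for which (1.6) holds almost everywhere. For some results we also assume that

$$|s^T(\nabla^2f(x)-\nabla^2f(x'))s|\le M\|x-x'\|_A\|s\|_A^2\quad\text{for all }x,x',s. \tag{1.7}$$

In Section 2 we show that the invariant updates above, with (1.5) when $W=B_k^{-1}$, give $\Delta_k\le\epsilon\Delta_1$ within $O(n\log3\kappa+\log(1/\epsilon))$ iterations. For the Euclidean update the bound is

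$$O\big(n\log3\kappa+(1+\delta^2\kappa)\log(1/\epsilon)\big). \tag{1.8}$$

Under (1.7), the number of iterations it needs to halve the error is

$$O\big(n\log3\kappa+\min\{\delta^2\kappa,\ M\sqrt{\kappa\Delta_1}\}\big). \tag{1.9}$$

Our main results are lower bounds in two variables. In Section 3 we construct an attracting cycle for $j=1$, which forces $\Omega(\kappa)$ iterations for exact and nearly exact line searches. There $\delta$ is a constant that is not small. In Section 4 we show that the terms $\delta^2\kappa\log(1/\epsilon)$ and $\min\{\delta^2\kappa,M\sqrt{\kappa\Delta_1}\}$ are sharp, however small $\delta$ is, once $\delta^2\kappa$ or the minimum, respectively, exceeds a constant. There we assume $c_1<1/10$ and $c_2>1/2$, and we choose among the steps allowed by (1.2). For (1.9) we also choose a diagonal $B_1$ satisfying (1.6).

In all our examples the truncation is inactive and $r_k=s_k/\|s_k\|_2^2$. They therefore apply also to the BFGS method with the modified secant equation of Zhang, Deng and Chen (1999). Those of Section 4 apply as well to the equation of Wei, Li and Qi (2006), which has $j=1/3$. Other choices of $r_k$ are discussed by Zhang and Xu (2001).

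The closest earlier comparison that we know is due to Powell (1986). He showed on a quadratic in two variables that the DFP update can correct a bad initial matrix far more slowly than the BFGS update. In our examples the matrix is spoilt repeatedly by the function values themselves. Cyclic constructions have been used to prove nonconvergence on nonconvex functions by Powell (1984), Dai (2002) and Mascarenhas (2004), and Liu et al. (2026) show nonconvergence of the DFP method under the Wolfe conditions. Our upper bounds adapt the trace and determinant argument of Powell (1976); see also Byrd and Nocedal (1989). We know of no earlier lower bound that separates the Euclidean update from the BFGS update.

## 2. Upper Bounds for a Class of Update Formulae

The letters $c$ and $C$ denote positive constants that depend only on $c_1$, $c_2$, the $\omega_i$, and a fixed upper bound $\bar\delta<1$ on $\delta$. We write $\|\cdot\|_*$ for $\|\cdot\|_{A^{-1}}$. Since $s_k^Tz_k=\rho_k>0$, formula (1.4) preserves positive definiteness, and

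$$\det B_{k+1}=\det B_k\ \rho_k/s_k^TB_ks_k. \tag{2.1}$$

**Lemma 2.1.** *Assume (1.2) and (1.6). Suppose that*

$$\frac{\|z_k\|_*^2}{\rho_k}\le\gamma\frac{\|B_ks_k\|_*^2}{s_k^TB_ks_k}+K_k \tag{2.2}$$

*with $0\le\gamma<1$ and $K_k\ge0$, and let $V=1+N^{-1}\sum_{k=1}^NK_k$. Then*

$$\Delta_{N+1}\le\Delta_1\exp\big(-c(1-\gamma)NV^{-1}(\kappa V)^{-n/N}\big). \tag{2.3}$$

*Proof.* Put $q_k=-g_k^Ts_k/\|g_k\|_*^2$, so that $\|B_ks_k\|_*^2/s_k^TB_ks_k=\alpha_k/q_k$. Taking traces in (1.4) gives

$$\mathrm{Tr}(A^{-1}B_{N+1})+\sum_{k=1}^N\frac{(1-\gamma)\alpha_k}{q_k}\le n+\sum_{k=1}^NK_k\le(n+N)V. \tag{2.4}$$

By (2.1) and the second condition in (1.2),

$$\det(A^{-1}B_{N+1})\ge\kappa^{-n}\prod_{k=1}^N\frac{\omega_1(1-c_2)}{\alpha_k}.$$

The left side of (2.4) is a sum of $n$ positive eigenvalues and $N$ other positive numbers. Their product is therefore at most $V^{n+N}$. Hence

$$\frac1N\sum_{k=1}^Nq_k\ge\Big(\prod_{k=1}^Nq_k\Big)^{1/N}\ge(1-\gamma)\omega_1(1-c_2)V^{-1}(\kappa V)^{-n/N}.$$

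Uniform convexity gives $\|g_k\|_*^2\ge2(1-\delta)\Delta_k$. Thus the first condition in (1.2) implies $\Delta_{k+1}\le(1-2c_1(1-\delta)q_k)\Delta_k$, and (2.3) follows. ∎

Let $\psi_k(u)=f(x_k+us_k)$. Integration by parts shows that, before truncation,

$$\rho_k-s_k^Ty_k=j\int_0^1(6u-3)\psi_k''(u)\,du. \tag{2.5}$$

The weight $6u-3$ has integral zero, so any constant may be subtracted from $\psi_k''$. Truncation can only decrease $|t_k-1|$.

**Theorem 2.2.** *Assume (1.2) and (1.6), and let $N\ge n\log3\kappa$.*

*(i) For the BFGS update, for $r_k=y_k/s_k^Ty_k$, and for $W=B_k^{-1}$ with (1.5), we have $\Delta_{N+1}\le\Delta_1\exp(-cN)$.*

*(ii) For the Euclidean update we have*

$$\Delta_{N+1}\le\Delta_1\exp\Big(-\frac{cN}{1+\delta^2\kappa}\Big). \tag{2.6}$$

*If (1.7) holds, we also have*

$$\Delta_{N+1}\le\Delta_1\exp\Big(-\frac{cN^2}{N+\kappa M^2\Delta_1}\Big). \tag{2.7}$$

*Proof.* If $V\le C\kappa$, the factor $(\kappa V)^{n/N}$ in (2.3) is bounded by a constant. It remains to estimate $V$. We use the standard consequence $\|y_k\|_*^2\le(1+\delta)s_k^Ty_k$ of (1.6).

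In the first two cases of (i), inequality (2.2) holds with $\gamma=0$ and $K_k=2\omega_2$. In the third, choose $\lambda>0$ with $\gamma=(1+\lambda)\omega_3<1$. Young's inequality and (1.5) then give (2.2) with $K_k=2(1+1/\lambda)/\omega_1$. This proves (i).

For the Euclidean update, $\|r_k\|_2\le\|y_k\|_2/s_k^Ty_k$. Consequently

$$\|z_k-y_k\|_*\le|t_k-1|\,\|y_k\|_2\le\sqrt\kappa\,|t_k-1|\,\|y_k\|_*,$$

and (2.2) holds with $\gamma=0$ and $K_k=4(1+\kappa(t_k-1)^2)/\omega_1$. Subtracting $\|s_k\|_A^2$ from $\psi_k''$ in (2.5) gives $|t_k-1|\le3\delta/(2-2\delta)$. Thus $V\le C(1+\delta^2\kappa)$, which proves (2.6).

Under (1.7), subtracting $\psi_k''(1/2)$ instead gives $|t_k-1|\le M\|s_k\|_A/(2-2\delta)$. Uniform convexity and (1.2) imply

$$\tfrac12(1-\delta)\|s_k\|_A^2\le-g_k^Ts_k\le(\Delta_k-\Delta_{k+1})/c_1.$$

Hence $\sum_k(t_k-1)^2\le CM^2\Delta_1$, so that also $V\le C(1+\kappa M^2\Delta_1/N)$. This proves (2.7). ∎

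The bounds (1.8) and (1.9) follow. The theorem includes exact line searches, which satisfy (1.2) with $c_1=(1-\delta)/(2+2\delta)$.

## 3. An Example with Accurate Line Searches

From now on we use the Euclidean update. All our examples have the form

$$f(x)=\kappa\varphi(x^{(1)})+\tfrac12(x^{(2)})^2,\qquad x\in R^2. \tag{3.1}$$

They extend to $n>2$ by adding half the squares of further variables that start at zero.

We first rescale the iteration. Given $R,h,\ell>0$ with $\kappa\ell^2=Rh$, put

$$x=(\ell\xi,\ hw-R),\qquad\eta=h/R,\qquad\nu=\ell/h.$$

Then $\kappa\eta\nu^2=1$, and $(f-R^2/2)/(Rh)$ equals

$$F(\xi,w)=\Phi(\xi)-w+\tfrac12\eta w^2,\qquad\Phi(\xi)=\varphi(\ell\xi)/\ell^2. \tag{3.2}$$

For small $\eta$ this is a long valley whose floor descends in the direction of $w$.

Below, $s,g,y,z,\rho$ and $B$ refer to $F$. Thus the original matrix $B$ is replaced by $SBS/(Rh)$, where $S=\mathrm{diag}(\ell,h)$. We omit the index $k$, and mark quantities at the next iterate by $+$.

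If $y$ and $g$ are independent, as they will be at every step, the affine hull that defines $r$ is the whole line $s^Tr=1$. So $r=s/\|s\|_2^2$ in the original variables. For a step $s=a(1,m)^T$ in the new variables this gives

$$z=y+\frac{\rho-s^Ty}{a}\,\frac{(\nu^2,m)^T}{\nu^2+m^2}. \tag{3.3}$$

Let $G=(\det B)B^{-1}$ and $d=-Gg=(d_1,d_2)^T$. We define the *state* of the iteration to be $(\xi,m,E)$, where

$$m=d_2/d_1,\qquad E=d_1^2/g^TGg. \tag{3.4}$$

For $z=(z_1,z_2)^T$ write $z^\perp=(-z_2,z_1)^T$. The first two terms of (1.4) add up to $(\det B/s^TBs)s^\perp s^{\perp T}$, and $\det B/s^TBs=E/a^2$. The map $B\mapsto G$ is linear on $2\times2$ matrices. Therefore

$$G_+=E\,(1,m)^T(1,m)+z^\perp z^{\perp T}/\rho. \tag{3.5}$$

In particular the next state is determined by the present state, $w$ and $a$. An initial matrix $\mathrm{diag}(\beta,1)$ in the original variables gives $G=\eta\,\mathrm{diag}(1,\beta\nu^2)$.

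In the rest of this section $j=1$, $\ell=h=\nu=1$ and $R=\kappa$. Hence $\Phi=\varphi$ and $\eta=1/\kappa$.

Consider first the limit $\eta=0$, with exact line searches and no truncation. Write $p=\varphi'(\xi)$. The step ends where $\varphi'(\xi_+)=m$, and (1.3) gives

$$t=\frac{4m+2p-6(\varphi(\xi_+)-\varphi(\xi))/a}{m-p},\qquad a=\xi_+-\xi. \tag{3.6}$$

Since $g_+^Ts=0$, equation (3.5) shows that $G_+g_+$ does not depend on $E$ and is parallel to $z^\perp$. It is nonzero, because $z^Ts=\rho\ne0$ prevents $z$ from being parallel to $g_+$. By (3.3), $z$ is parallel to $(t+m^2,(t-1)m)^T$. So the next state is independent of $E$, and

$$p_+=m,\qquad m_+=Q(m,t)=\frac{t+m^2}{(1-t)m}. \tag{3.7}$$

We choose $\varphi$ to have the values in Table 1.

**Table 1. Data for $\varphi$**

| $\xi$ | $-534$ | $0$ | $84$ | $105$ |
|---|---|---|---|---|
| $\varphi$ | $1157$ | $0$ | $-88$ | $-50$ |
| $\varphi'$ | $-3$ | $-2$ | $1/2$ | $2$ |
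| $\varphi''$ | $1$ | $32/1755$ | $1$ | $13/210$ |

**Lemma 3.1.** *There is a function $\varphi\in C^\infty(R)$ with these values for which $\varphi''$ lies between two positive constants. For any such function the limiting iteration has a cycle*

$$(p,m)=(2,-2)\to(-2,-3)\to(-3,2)\to(2,-2). \tag{3.8}$$

*The derivative of the three-step map on states has spectral radius less than $1/3$ at this cycle. The state $(84,-2,0)$ reaches the cycle in two steps.*

*Proof.* The chord slopes on the three intervals between the nodes are $-13/6$, $-22/21$ and $38/21$. Each lies strictly between the prescribed slopes at the ends of its interval. So on each interval the data prescribe a positive integral for $\varphi''$ and a centre of mass in the interior.

Start with a positive smooth function that is constant outside a compact set, takes the prescribed values of $\varphi''$, and has a very small integral over $[-534,105]$. On each interval the missing mass is positive and its centre is still interior. Add a smooth symmetric bump of that mass at that centre, supported inside the interval. Integrating twice gives $\varphi$.

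Substitution in (3.6) and (3.7) gives Table 2. As the next state is independent of $E$, this proves the assertions about the cycle and about $(84,-2,0)$.

**Table 2. Steps of the limiting iteration**

| step | $(p,m)$ | $a$ | $s^Ty$ | $\rho$ | $t$ | $m_+$ |
|---|---|---|---|---|---|---|
| entry | $(1/2,-2)$ | $-84$ | $210$ | $60$ | $2/7$ | $-3$ |
| 1 | $(2,-2)$ | $-105$ | $420$ | $120$ | $2/7$ | $-3$ |
| 2 | $(-2,-3)$ | $-534$ | $534$ | $1602$ | $3$ | $2$ |
| 3 | $(-3,2)$ | $639$ | $3195$ | $8520$ | $8/3$ | $-2$ |

The variable $E$ contributes a zero eigenvalue, so it suffices to differentiate (3.7). Regarding $t$ as a function of $(p,m)$, we have

$$t_p=\frac{2+t}{m-p}-\frac{4-t}{a\varphi''(\xi)},\qquad t_m=\frac{4-t}{m-p}-\frac{2+t}{a\varphi''(\xi_+)}.$$

The partial derivatives of $Q$ are

$$Q_m=\frac{m^2-t}{(1-t)m^2},\qquad Q_t=\frac{1+m^2}{(1-t)^2m}.$$

The Jacobian at step $i$ is

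$$J_i=\begin{pmatrix}0&1\\u_i&v_i\end{pmatrix},\qquad u_i=Q_tt_p,\quad v_i=Q_m+Q_tt_m.$$

At step 1 we find $t_p=0$, $t_m=13/49$, $Q_m=13/10$ and $Q_t=-49/10$. Hence $u_1=v_1=0$, and the eigenvalues of $J_3J_2J_1$ are $0$ and $u_2v_3$. Finally,

$$u_2=\frac56\Big(5-\frac{1755}{32\cdot534}\Big)\in\Big(0,\frac{25}6\Big),\qquad v_3=\frac1{25}-\frac{98}{923}\in\Big(-\frac1{15},0\Big),$$

so $|u_2v_3|<1/3$. ∎

**Theorem 3.2.** *Fix $\varphi$ as in Lemma 3.1, and let $j=1$, $\omega_1<2/7$ and $\omega_2>3$. There is $\theta_0>0$ such that the following holds for all $\kappa\ge1/\theta_0$. Apply the Euclidean update to (3.1), with $B_1=I$ and any starting point satisfying*

$$|x_1^{(1)}-84|\le\theta_0,\qquad|x_1^{(2)}+\kappa|\le\theta_0\kappa.$$

*If all steps satisfy $|g_{k+1}^Ts_k|\le\theta_0|g_k^Ts_k|$, then*

$$\Delta_k>\tfrac12\Delta_1\quad\text{for all }k\le\theta_0\kappa. \tag{3.9}$$

*Proof.* Put $\lambda=\eta w$ and $\theta=g_+^Ts/g^Ts$. The number $a$ is the unique solution of

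$$\varphi'(\xi+a)+m(-1+\lambda+\eta ma)=\theta\,[\varphi'(\xi)+m(-1+\lambda)].$$

Consider states near those of Table 2 and parameters $(\eta,\lambda,\theta)$ near zero. There the truncation is inactive, and $y$ and $g$ are independent. By the implicit function theorem and (3.3)–(3.5), the next state is a smooth function of the state and the parameters. This remains true near $E=0$.

Let $X$ be the state of the cycle with $(p,m)=(-3,2)$. By Lemma 3.1 there are a norm and a small closed ball about $X$ that the limiting three-step map sends into the concentric ball of half the radius. By continuity there is $\theta_1>0$ such that any three steps whose parameters are at most $\theta_1$ in modulus send the ball into itself. The changes in $w$ during these steps are bounded independently of $\kappa$.

Initially $G=\eta I$, so the initial state is $(84,-2,0)+O(\theta_0)$. For small $\theta_0$ it enters the ball after two steps. By induction it returns to the ball every three steps, with $|\eta w_k|=O(\theta_0+k/\kappa)$, for as long as this bound is below $\theta_1$. For small $\theta_0$ this covers all $k\le\theta_0\kappa$. For these $k$,

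$$\Delta_k\ge\tfrac12\kappa^2(1-\eta w_k)^2,\qquad\Delta_1=\tfrac12\kappa^2(1-\eta w_1)^2+O(\kappa).$$

Thus $\Delta_k/\Delta_1\ge1-O(\theta_0)$, which proves (3.9). ∎

For large $\kappa$ these functions satisfy (1.6) with a fixed $\delta<1$ and with $\kappa$ replaced by a fixed multiple of $\kappa$. So the order of (3.9) matches (1.8). The BFGS method, started from the same $x_1$ and $B_1$ with exact or Wolfe line searches, needs only $O(\log\kappa+\log(1/\epsilon))$ iterations.

## 4. Lower Bounds for Nearly Quadratic Functions

If $0<t\le2$ and $t\ne1$, then $|Q(m,t)|>|m|$. A cycle such as (3.8) is therefore impossible when $\delta$ is small. However, (3.3) shows that a small value of $t-1$ still has a large effect on a step whose slope is of order $\nu$. We use inexact line searches to produce such a step at every second iteration.

In this section

$$c_1<1/10,\qquad c_2>1/2. \tag{4.1}$$

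Let $\tau>0$ be a sufficiently small constant, depending only on $c_1,c_2,\omega_1,\omega_2$. The constants implied by $O(\cdot)$ in the proofs below are absolute. By (2.5), the untruncated value of $(\rho-s^Ty)/a^2$ is

$$b(\xi,\xi_+)=j\int_0^1(6u-3)\Phi''(\xi+ua)\,du,\qquad a=\xi_+-\xi. \tag{4.2}$$

We assume that

$$\Phi'(0)=0,\qquad|\Phi''-1|\le\tau\ \text{ on }[-5,5],\qquad\nu\le\tau,\qquad\eta\le\tau^2, \tag{4.3}$$

$$b(\xi,-2)\ge2\nu\quad\text{for }2\le\xi\le5. \tag{4.4}$$

Consider a step with $|m|\le3$ inside the region $|\xi|\le5$, $|\eta w|\le\tau$. Then

$$g=(\xi,-1)^T+O(\tau),\qquad y/a=(1,0)^T+O(\tau),\qquad b=O(\tau).$$

So $y$ and $g$ are independent, the truncation is inactive, and $\rho/a^2=1+O(\tau)$. Put

$$\zeta=\frac{b(\xi,\xi_+)\,m}{\nu^2+m^2}. \tag{4.5}$$

If $|\zeta|\le2$, equations (3.3) and (3.5) give

$$G_+=E\,(1,m)^T(1,m)+(-\zeta,1)^T(-\zeta,1)+O(\tau). \tag{4.6}$$

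We use two kinds of step. An *ordinary* step has $m\ge1/2$, and hence $\zeta=O(\tau)$. In our applications $E$ and $|\xi_+-m|$ lie between positive absolute constants at such a step. Then (3.4) and (4.6) give

$$m_+=m-\frac1{E(\xi_+-m)}+O(\tau),\qquad\frac1{E_+}=\frac1E+(m_+-m)^2+O(\tau). \tag{4.7}$$

A *flat* step has $|m|\le\nu$, $E\le1/2$ and $|\zeta|\le2$. In this case

$$\begin{aligned}d_+&=(-E\xi_+,0)^T+(1+\zeta\xi_+)(-\zeta,1)^T+O(\tau),\\ g_+^TG_+g_+&=E\xi_+^2+(1+\zeta\xi_+)^2+O(\tau).\end{aligned} \tag{4.8}$$

In particular, a flat step with $\xi_+=-2$ and $\zeta=-1/2$ gives

$$m_+=\frac2{1+2E}+O(\tau),\qquad\frac1{E_+}=m_++\frac{m_+^2}2+O(\tau). \tag{4.9}$$

To check the line search, note that the derivative of $F$ along $(1,m)^T$ is $\xi-m+O(\tau)$. If $|\xi-m|\ge1/2$, it follows that

$$\theta:=\frac{g_+^Ts}{g^Ts}=\frac{\xi_+-m}{\xi-m}+O(\tau),\qquad\frac{F_+-F}{g^Ts}=\frac{1+\theta}2+O(\tau). \tag{4.10}$$

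Suppose that $\theta$ is within $O(\sqrt\tau)$ of $[-4/5,1/2]$. Since $(\theta-1)g^Ts=s^Ty>0$, the step-length is positive, and (4.1) gives the Wolfe conditions. The strong Wolfe conditions also hold if $c_2>4/5$.

In the coordinates $(\xi,m,1/E)$, define the compact set of states

$$\mathcal K=\{(-2,\ m,\ m+m^2/2):1\le m\le2\}\ \cup\ \{(1/3,\ 2,\ 20/9)\}.$$

The isolated point will be used to start from $B_1=I$.

**Lemma 4.1.** *Assume (4.1), (4.3) and (4.4). Suppose that the state is within $\sqrt\tau$ of $\mathcal K$ and that $|\eta w|\le\tau/2$. Then there are two consecutive Wolfe steps, each changing $w$ by at most $20$, after which the state is within $O(\tau)$ of $\mathcal K$.*

*Proof.* Put $\xi^*=m+1/(Em)$. On $\mathcal K$ we have $\xi^*=1+3m/2$ or $\xi^*=28/9$. In both cases

$$\frac52\le\xi^*\le4,\qquad m\xi^*\ge\frac52,\qquad\frac{\xi^*-m}{\xi-m}\in\Big\{-\frac12,-\frac23\Big\}. \tag{4.11}$$

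For the given state these relations hold up to $O(\sqrt\tau)$.

Take an ordinary step to a point $\xi'$ near $\xi^*$, and call the resulting state $(\xi',m',E')$. The slope $m'$ is continuous in $\xi'$. Its leading term in (4.7) vanishes at $\xi^*$ and has derivative $Em^2$ there, which is bounded away from zero. Hence $m'$ passes from below $-\nu$ to above $\nu$ on an interval of length $O(\tau)$ about $\xi^*$. Choose a subinterval on which $|m'|\le\nu$ and at whose ends $m'=-\nu$ and $m'=\nu$.

For $\xi'$ in this subinterval, consider a second step from $\xi'$ to $-2$. Its value of $\zeta$ is continuous in $\xi'$. By (4.4) and (4.5), this value is at most $-1$ at one end and at least $1$ at the other. We fix $\xi'$ so that $\zeta=-1/2$.

By (4.7) and (4.11), $1/E'=m\xi^*+O(\tau)>2$. So the second step is flat, and $2/(1+2E')\in[1,2]$. Equation (4.9) now places the final state within $O(\tau)$ of $\mathcal K$.

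Up to $O(\sqrt\tau)$, the first step has $\theta=-1/2$ or $-2/3$, and the second has $\theta=-2/\xi^*\in[-4/5,-1/2]$. Both are therefore Wolfe steps. Both have $|ma|\le20$, so they stay in the region $|\eta w|\le\tau$. ∎

For small $\tau$ the final state is again within $\sqrt\tau$ of $\mathcal K$. Errors therefore do not accumulate when the lemma is applied repeatedly.

**Theorem 4.2.** *Assume (4.1). There are constants $\delta_0>0$ and $C$ such that the following holds whenever $0<\delta\le\delta_0$ and $\delta^2\kappa\ge C$. Let $f$ be given by (3.1) with*

$$\varphi(u)=\tfrac12(u^2-\delta u|u|). \tag{4.12}$$

*Then the Euclidean update with $B_1=I$ has a starting point and an infinite sequence of Wolfe steps for which*

$$\Delta_{N+1}\ge\Delta_1\exp\Big(-\frac{CN}{\delta^2\kappa}\Big)\quad\text{for all }N\ge1. \tag{4.13}$$

*Proof.* Take any $R>0$ and set $\nu=j\delta/2$, $\eta=1/(\kappa\nu^2)$, $h=\eta R$ and $\ell=\nu h$. Then $\Phi=\varphi$, and (4.3) holds for suitable $\delta_0$ and $C$. For $\xi>0>\xi_+$, formula (4.2) gives

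$$b(\xi,\xi_+)=12\nu u_0(1-u_0),\qquad u_0=\xi/(\xi-\xi_+). \tag{4.14}$$

If $\xi_+=-2$ and $2\le\xi\le5$, then $u_0(1-u_0)\ge10/49$. Thus (4.4) holds.

Start at $\xi_1=\nu/(1-\delta)$, $w_1=0$. Then $g=(\nu,-1)^T$, $m=-\nu$ and $E=\eta/2$. Take the first step to $-\xi_1$. On this step the derivative of $F$ along $(1,m)^T$ is $\xi+\nu+O(\tau\nu)$. Hence $\theta=O(\tau)$ and $(F_+-F)/g^Ts=1/2+O(\tau)$, so it is a Wolfe step. By (4.14) it has $b=3\nu$ and $\zeta=-3/2$. By (4.8) the new state is

$$(\xi,m,1/E)=(0,\ 2/3,\ 4/9)+O(\tau).$$

Next take an ordinary step to $\xi=1/3$. It has $\theta=1/2+O(\tau)$, and (4.7) shows that it leads to $(1/3,2,20/9)+O(\tau)$.

We now apply Lemma 4.1 repeatedly. Before each application we multiply $R$, $h$ and $\ell$ by the current value of $1-\eta w=1+O(\eta)$, which resets $w$ to zero. This change of coordinates leaves $\eta$, $\nu$, $\Phi$ and $G$ unchanged, and it multiplies $g$ by a scalar. So $m$ and $E$ are unchanged, while $\xi$ changes by $O(\eta)$. The hypotheses of the lemma therefore hold every time.

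Each step multiplies $|x^{(2)}|$ by $1+O(\eta)$. Moreover $\min f=0$, $\Delta_k\ge\frac12(x_k^{(2)})^2$, and $\Delta_1=\frac12(x_1^{(2)})^2(1+O(\eta))$. Since $\eta=4/(j^2\delta^2\kappa)$, we obtain (4.13). ∎

This function satisfies (1.6) with $A=\mathrm{diag}(\kappa,1)$. So (4.13) matches (2.6) up to the constant in the exponent. The class (1.6) grows with $\delta$, so the same worst-case bound holds for $\delta_0\le\delta\le\bar\delta$ after a change of constants.

The jump in $\varphi''$ is inessential over any finite number of iterations, because no iterate has $x^{(1)}=0$. On a sufficiently small interval about zero, replace $\mathrm{sign}\,u$ in $\varphi''=1-\delta\,\mathrm{sign}\,u$ by an odd function that is bounded by $2$, has the same first moment, and makes $\varphi''$ smooth. Then $\varphi$ is unchanged outside the interval, the given iterations are unchanged, and $\min f$ changes arbitrarily little. The new function is $C^\infty$ and satisfies (1.6) with $2\delta$ in place of $\delta$.

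This smoothing gives no control of $M$. To show that (1.9) is sharp we use an entire function.

**Theorem 4.3.** *Assume (4.1). There are constants $c$ and $C$ such that the following holds whenever $0<\delta<1$ and $C/\delta\le R\le\delta\kappa/C$. Let $f$ be given by (3.1) with*

$$\varphi(u)=\tfrac12u^2+\delta(\sin u-u). \tag{4.15}$$

*Then the Euclidean update has a starting point with $\Delta_1\le R^2$, an initial matrix $\mathrm{diag}(\beta,1)$ with $1\le\beta\le\kappa$, and a sequence of Wolfe steps for which*

$$\Delta_k>\tfrac12\Delta_1\quad\text{for all }k\le c\,\delta R. \tag{4.16}$$

*Proof.* Set $h=2/(j\delta)$ and $\ell=\sqrt{Rh/\kappa}$. Then $\nu=j\delta\ell/2$, $\eta=2/(j\delta R)$ and $\Phi''(\xi)=1-\delta\sin\ell\xi$. For large $C$ we have $5\ell\le\tau$ and $\eta\le\tau^2$, which gives (4.3). Integration by parts in (4.2) gives, for $2\le\xi\le5$,

$$b(\xi,-2)=j\delta\ell(\xi+2)\int_0^13u(1-u)\cos\big(\ell(\xi-u(\xi+2))\big)\,du\ge j\delta\ell=2\nu.$$

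So (4.4) holds as well.

Start at $\xi_1=3$, $w_1=0$, and take the first step to $\xi=-2$. This step has $m=-\beta\nu^2/\Phi'(3)$ and $E\le\eta$. By (4.5), $\zeta=O(\tau)$ when $\beta=1$, and $\zeta\le-1$ when $\beta=\Phi'(3)/\nu$. Choose $\beta$ between these values so that $\zeta=-1/2$. Then $\beta\le4/\nu=4\sqrt{\kappa\eta}\le\kappa$. The step is flat and has $\theta=-2/3+O(\tau)$. By (4.9) it ends within $O(\tau)$ of $\mathcal K$.

We can now apply Lemma 4.1, without rescaling, as long as $20k\eta\le\tau/2$. This covers $k\le c\delta R$. For these $k$ we have $\Delta_k\ge\frac12(1-\tau)^2R^2$, whereas $\Delta_1=\frac12R^2(1+O(\eta))$. This proves (4.16). ∎

**Corollary 4.4.** *Assume (4.1). Let $0<\delta\le\bar\delta$, $\kappa\ge1$ and $M,\Delta>0$, and suppose that*

$$\Lambda=\min\{\delta^2\kappa,\ M\sqrt{\kappa\Delta}\}$$

*exceeds a sufficiently large constant. Consider all problems in $n\ge2$ variables that satisfy (1.6), (1.7) and $\Delta_1\le\Delta$, and all choices of Wolfe steps. The largest number of iterations that the Euclidean update needs to halve the error lies between $c\Lambda$ and $C(\Lambda+n\log3\kappa)$.*

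*Proof.* The upper bound is (1.9). For the lower bound, apply Theorem 4.3 with $R=\Lambda/(C\delta)$, where $C\ge1$ is the constant of that theorem. The function satisfies (1.6) with $A=\mathrm{diag}(\kappa,1)$, and it satisfies (1.7) with the constant $M_0=\delta/\sqrt\kappa$. Moreover

$$M_0\sqrt{\kappa\Delta_1}\le\delta R\le M\sqrt{\kappa\Delta}.$$

Replace $f(x)$ by $\lambda^2f(x/\lambda)$, where $\lambda=M_0/M$. This multiplies the iterates by $\lambda$ and preserves (1.6) and the matrices $B_k$. The new function satisfies (1.7) with the constant $M$, and its initial error is at most $\Delta$. ∎

Thus the two updates of Yuan and Byrd behave very differently on ill-conditioned problems. The Euclidean update converges without the safeguard (1.5), but its worst-case cost is linear in $\delta^2\kappa$ when this quantity is large. The safeguarded update with $W=B_k^{-1}$ keeps the logarithmic dependence on $\kappa$ of the BFGS method.

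The step-lengths of this section are specially chosen, unlike those of Theorem 3.2. We have not proved a lower bound for small $\delta$ when the line search always accepts an admissible unit step. Our examples also do not conflict with eventual superlinear convergence on a fixed smooth function; they show how long it can be delayed.

## References

[1] M.C. Biggs, Minimization algorithms making use of non-quadratic properties of the objective function, *J. Inst. Math. Appl.*, 8 (1971), 315–327.

[2] R.H. Byrd and J. Nocedal, A tool for the analysis of quasi-Newton methods with application to unconstrained minimization, *SIAM J. Numer. Anal.*, 26 (1989), 727–739.

[3] Y.-H. Dai, Convergence properties of the BFGS algorithm, *SIAM J. Optim.*, 13 (2002), 693–701.

[4] Q. Jin, R. Jiang and A. Mokhtari, Non-asymptotic global convergence analysis of BFGS with the Armijo-Wolfe line search, arXiv:2404.16731, 2024.

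[5] Q. Jin and A. Mokhtari, Affine-invariant global non-asymptotic convergence analysis of BFGS under self-concordance, arXiv:2507.00361, 2025.

[6] B. Liu, Z. Wang, Z. Wen, L. Zhang and Y. Yuan, On the nonconvergence of the DFP method, arXiv:2608.21708, 2026.

[7] W.F. Mascarenhas, The BFGS method with exact line searches fails for non-convex objective functions, *Math. Programming*, 99 (2004), 49–61.

[8] M.J.D. Powell, Some global convergence properties of a variable metric algorithm for minimization without exact line searches, in: R.W. Cottle and C.E. Lemke, eds., Nonlinear Programming, SIAM-AMS Proceedings, Vol. 9, 1976, 53–72.

[9] M.J.D. Powell, Nonconvex minimization calculations and the conjugate gradient method, in: Lecture Notes in Mathematics, Vol. 1066, Springer, Berlin, 1984, 122–141.

[10] M.J.D. Powell, How bad are the BFGS and DFP methods when the objective function is quadratic?, *Math. Programming*, 34 (1986), 34–47.

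[11] Z. Wei, G. Li and L. Qi, New quasi-Newton methods for unconstrained optimization problems, *Appl. Math. Comput.*, 175 (2006), 1156–1188.

[12] Y. Yuan, A modified BFGS algorithm for unconstrained optimization, *IMA J. Numer. Anal.*, 11 (1991), 325–332.

[13] Y. Yuan and R.H. Byrd, Non-quasi-Newton updates for unconstrained optimization, *J. Comput. Math.*, 13 (1995), 95–107.

[14] J.Z. Zhang, N.Y. Deng and L.H. Chen, New quasi-Newton equation and related methods for unconstrained optimization, *J. Optim. Theory Appl.*, 102 (1999), 147–167.

[15] J.Z. Zhang and C.X. Xu, Properties and numerical performance of quasi-Newton methods with modified quasi-Newton equations, *J. Comput. Appl. Math.*, 137 (2001), 269–278.
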